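# The Kuratowski and Euler Facets of the Planar Subgraph Polytope: Short Proofs

Claude

*Autonomous unpublished manuscript*

Jünger and Mutzel showed that every subdivision of $K_5$ or $K_{3,3}$ in a graph $G$ gives a facet of the planar subgraph polytope of $G$. They showed the same for Euler's bound on the subgraphs $K_n$ ($n\ge5$) and $K_{m,n}$ ($m,n\ge3$). We derive both results from one observation about the faces of the graph that remains when a node is deleted from $K_5$ or $K_{3,3}$. The two graphs are treated together, and no list of configurations, computation of coefficients or lifting theorem is needed.

**Key words:** Planar subgraph polytope, facets, Kuratowski inequalities, Euler inequalities

## 1. Introduction

The maximum planar subgraph problem asks for a planar subgraph of largest weight in a graph $G$ with weighted edges. Two classical facts give linear constraints for it. A planar subgraph misses an edge of every subdivision of $K_5$ or $K_{3,3}$, and it obeys Euler's bound on the number of edges.

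Jünger and Mutzel [JM96] based their branch and cut algorithm on these constraints. Their central theorem says that every constraint of the first kind defines a facet of the planar subgraph polytope, whatever the surrounding graph is [JM96, Theorem 2]. Its companion says the same of Euler's bound for nonplanar complete and complete bipartite subgraphs [JM96, Theorem 3 and Corollary 3]. Hicks [H08] later found further facets, and Chimani and Wiedera [CW18] strengthened the model by cycle variables. The simplest earlier proofs of the two results known to us are those in [JM96].

For the first result, Jünger and Mutzel show that any new edge can be added to a Kuratowski subdivision at the price of one old edge. They check this for $K_5$ and $K_{3,3}$ separately, on four configurations shown in eight drawings, and refer the other positions of the new edge to contraction and symmetry. We keep their reduction to this exchange statement and replace the inspection by a single construction.

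For the second result, they compare coefficients along several indexed families of planar subgraphs of $K_{m,n}$, with an additional argument for $m>n$. They leave $K_n$ to a similar argument and pass to larger graphs by lifting. We handle both graphs by moving one node from one face to another.

Section 2.1 recalls a standard facet criterion, and section 2.2 describes the drawing on which both proofs rest. The Kuratowski inequalities are treated in section 2.3 and the Euler inequalities in section 2.4. These two sections are independent of each other.

## 2. The Planar Subgraph Polytope

Graphs are finite and simple, and are drawn on the sphere. An edge set is planar if the graph it forms is planar. We write $T+e$ and $T-e$ for the addition and deletion of an edge, and $x(F):=\sum_{e\in F}x_e$.

We use two classical results. By Kuratowski's theorem, the edge-minimal nonplanar graphs are, apart from isolated nodes, the subdivisions of $K_5$ and $K_{3,3}$. By Euler's formula, a planar graph on $k\ge3$ nodes has at most $3(k-2)$ edges, and at most $2(k-2)$ if it is bipartite.

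### 2.1 Polyhedral preliminaries

For $G=(V,E)$, the **planar subgraph polytope** $\mathcal{PLS}(G)\subseteq\mathbf R^E$ is the convex hull of the incidence vectors of the planar subsets of $E$. It contains $0$ and all unit vectors, so it has dimension $|E|$. Hence a valid inequality defines a **facet** if the face on which it holds with equality has dimension $|E|-1$.

The following is a form of the critical graph criterion of Chvátal [C75], which Laurent [L89] extended to independence systems.

**Lemma 1** *Let $H$ be a connected subgraph of $G$ with edge set $F$, $|F|\ge2$, and let $x(F)\le r$ be valid for $\mathcal{PLS}(G)$. Call a planar set $T\subseteq F$ **tight** if $|T|=r$. The inequality defines a facet if the following conditions hold.*

*(a) For any two adjacent edges $e,f\in F$ there is a set $B\subseteq F-e-f$ such that $B+e$ and $B+f$ are tight.*

*(b) For every $g\in E\setminus F$ with both endnodes in $H$ there is a tight set $T$ such that $T+g$ is planar.*

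**Proof.** Tight sets exist by (a). An edge with an endnode outside $H$ can be added to any of them without destroying planarity, so (b) holds for all $g\in E\setminus F$.

Let $c^Tx=c_0$ be any equation that holds on the face defined by $x(F)\le r$. By (a), $c_e=c_f$ for adjacent edges of $H$, so $c$ has a constant value $\lambda$ on $F$. Comparing $T$ with $T+g$ gives $c_g=0$ for $g\notin F$. The equation is therefore $\lambda x(F)=\lambda r$, and the face has dimension $|E|-1$. □

### 2.2 The basic drawing

Let $K$ be $K_5$ or $K_{3,3}$, and let $u$ be a node of $K$. Then $K-u$ is $K_4$ or $K_{2,3}$. Draw the former as a tetrahedron and the latter as three paths of length two between two poles. The neighbours of $u$ are the four corners of the tetrahedron, or the three middle nodes of the paths. In both drawings each face misses exactly one of them:

> **(D)** For every neighbour $v$ of $u$, the graph $K-u-v$ is a cycle. It bounds a face $\Phi_v$ of $K-u$ and contains all neighbours of $u$ except $v$. Hence placing $u$ in $\Phi_v$ gives a drawing of $K-uv$.

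The fact that $K-u-v$ is a cycle is well known from Makarychev's proof of Kuratowski's theorem [M97], see also [S08].

### 2.3 Kuratowski inequalities

In a subdivision of $K$, the nodes of $K$ are called **branch nodes**, and $P_{uv}$ denotes the path that replaces the edge $uv$.

**Theorem 1** *Let $H$ be a subdivision of $K\in\{K_5,K_{3,3}\}$, and let $g=pq$ be a new edge between two nodes of $H$. Then $H-f+g$ is planar for some edge $f$ of $H$.*

**Proof.** Given an edge $uv$ of $K$, let $S_v$ consist of $v$ and the inner nodes of the paths $P_{vw}$ with $w\ne u$. Define $S_u$ symmetrically. We choose $uv$ so that

$$p\in P_{uv}-v\qquad\text{and}\qquad q\notin S_v .$$

If $p$ and $q$ are both branch nodes, take $u=p$ and a neighbour $v\neq q$ of $u$ in $K$. Otherwise one of them, say $p$, is an inner node of some $P_{uv}$. Since $S_u$ and $S_v$ are disjoint, we can name the ends of this path so that $q\notin S_v$.

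Let $f$ be the edge of $P_{uv}$ at $v$. Then $H-f$ consists of a subdivision of $K-uv$ and the path $Q=P_{uv}-v$, which is attached only at $u$ and contains $p$. Draw the subdivision of $K-uv$ as in (D). All its nodes except those in $S_v$ lie in the disc $\Phi_v$ or on its boundary. The paths from $u$ to the boundary cut this disc into sectors, each of which is a face incident with $u$.

Since $q\notin S_v$, the node $q$ lies on $Q$ or on the boundary of a sector. Draw $Q$ into such a sector, or into any sector if $q\in Q$. A pendant path does not divide a face, so $p$ and $q$ now lie on a common face, and $g$ can be drawn in it. □

**Theorem 2 (Kuratowski inequalities)** *Let $G$ be any graph, and let $F$ be the edge set of a minimal nonplanar subgraph of $G$. Then $x(F)\le|F|-1$ defines a facet of $\mathcal{PLS}(G)$.*

**Proof.** The inequality is valid because $F$ is nonplanar, and every set $F-f$ with $f\in F$ is tight by minimality. The graph formed by $F$ is a subdivision of $K_5$ or $K_{3,3}$. In Lemma 1, condition (a) holds with $B=F-e-f$, and condition (b) is Theorem 1. □

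### 2.4 Euler inequalities

**Theorem 3 (Euler inequalities)** *Let $H=(W,F)$ be a subgraph, not necessarily induced, of any graph $G$. If $H$ is $K_n$ with $n\ge5$, then $x(F)\le3|W|-6$ defines a facet of $\mathcal{PLS}(G)$. If $H$ is $K_{m,n}$ with $m,n\ge3$, then $x(F)\le2|W|-4$ defines a facet of $\mathcal{PLS}(G)$.*

**Proof.** Put $d=3$ in the first case and $d=2$ in the second. The inequality reads $x(F)\le d(|W|-2)$ and is valid by Euler's formula. We check the conditions of Lemma 1.

(a) Let $e=uv$ and $f=uv'$ be adjacent edges of $H$. They lie in a copy $K\subseteq H$ of $K_5$, respectively $K_{3,3}$. Let $w$ be a third neighbour of $u$ in $K$, and draw $K-u$ as in (D).

Insert the nodes of $W\setminus V(K)$ into $\Phi_w$ by the usual stacking procedure. That is, put each node in turn into a current face within $\Phi_w$, and join it to its $H$-neighbours on the boundary of that face. These are the three corners of a triangle, respectively two opposite corners of a 4-cycle. Each step adds $d$ edges, and the new faces are again triangles, respectively 4-cycles. Let $R$ be the set of added edges.

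The faces $\Phi_v$ and $\Phi_{v'}$ are still empty, and $u$ can be placed in either of them. So $(E(K)-e)\cup R$ and $(E(K)-f)\cup R$ are both planar. Each has

$$d(|V(K)|-2)+d(|W|-|V(K)|)=d(|W|-2)$$

edges. Thus (a) holds with $B=(E(K)-e-f)\cup R$.

(b) An edge $g\notin F$ with both endnodes in $H$ can occur only in the bipartite case, where it joins two nodes $v,w$ of one colour class. Take a third node $v'$ of this class, a node $u$ of the other class, and a copy $K\subseteq H$ of $K_{3,3}$ containing all four. Fill $\Phi_w$ as above and place $u$ in $\Phi_v$. This gives a tight set. The face $\Phi_{v'}$ is empty and has $v$ and $w$ on its boundary, so $g$ can be drawn in it. □

## 3. Final remarks

Theorems 1 and 2 are the theorems with the same numbers in [JM96], the trivial case of an edge with an endnode outside $H$ having been moved to Lemma 1. Theorem 3 contains their Theorem 3, as the case $G=H$, and their Corollary 3, read with the size assumptions of that theorem. Such assumptions are needed: for $K_4$, for instance, Euler's bound is just a sum of inequalities $x_e\le1$.

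The lifting lemma of [JM96] is stated for edges with at most one endnode in the support of the inequality. Part (b) of the last proof also covers the edges inside a colour class of $K_{m,n}$, to which that lemma does not apply.

The other facet classes of [JM96] (the subdivision, $V_{2k}$ and flower inequalities) and the operations on facets, such as the 2-sum, are separate results and are not treated here.
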